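# FREE MATERIAL DESIGN WITHOUT A POINTWISE BOUND. RODS UNDER SMOOTH MULTIPLE LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorem for worst-case multi-load free material design assumes a pointwise upper bound on the trace of the elasticity tensor. We show that smooth data do not allow one to drop this bound. On every smooth bounded domain, discs and balls included, there are $C^\infty$ boundary loads (three in the plane, six in space) for which no integrable design is optimal. Among measures the optimal design is unique, and it contains a one-dimensional rod along a prescribed interior segment. We also prove that no stronger concentration is possible. For any number of boundary loads, with or without contact, an optimal design puts at most $O(r)$ material into an interior ball of radius $r$, provided that the optimal compliance is finite and additional resource would lower it. Consequences for the bounded problem and for its discretization are given.

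**1. Introduction.** An engineer who distributes a limited amount of material in a domain $\Omega\subset\mathbb R^{dim}$ ($dim=2,3$) has to decide whether to model the structure as a continuum or to admit lower-dimensional members as well. Free material design takes the first view: its variable is a field $E(x)$ of positive semidefinite elasticity tensors, and its cost is the integral of the trace. Several loads were considered by Bendsøe et al. [5]. Ben-Tal, Kočvara, Nemirovski and Zowe [4] treated the worst case over the loads, with contact conditions. They proved that an optimal field exists and reduced the discretized problem to a semidefinite program. Their existence theorem needs a constraint $tr\,E(x)\le r^+(x)$, which they introduce as a safeguard against point singularities, such as those at the edge of the loaded region. One may therefore hope that the constraint is superfluous when the boundary and the loads are smooth.

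Without the constraint, the natural designs are measures. For a single load this theory is due to Bouchitté and Buttazzo [7] and, for free materials, to Bołbotowski and Lewiński [6]. Weighted sums of compliances were studied by Lewiński [13]. The singular free material solutions known to us come from concentrated loads or from the shape of the boundary. The scalar single-load analogue supports the hope above. There the optimal design is the Monge–Kantorovich transport density, which is absolutely continuous for absolutely continuous sources [9, 12] and belongs to $L^2$ for $L^2$ boundary data on a uniformly convex plane domain [10].

We show that the hope fails for multiple elastic loads, and we determine what is true instead. Smooth loads can force a rod of zero thickness in the interior of a ball (Theorem 3.1). Conversely, if the optimal compliance is finite and the resource is binding, the material in an interior ball is at most proportional to its radius (Theorem 3.2). The closest general result known to us says that equilibrated stress measures do not charge sets of zero length [3]. It gives no bound on balls, and equilibrium alone cannot give a linear one, since a self-stress can be shrunk at fixed mass.

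The last step in the proof of Theorem 3.2 is the classical monotonicity argument for varifolds [1, 2]. The work lies in making it applicable to stresses without a sign. Our uniqueness proof uses the extremality of measures with few atoms in the truncated moment problem, an idea applied to transport equations by Brenier and Corrias [8].

**2. Problem formulation and existence of generalized designs.** Let $\Omega$ be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $n$. Symmetric matrices with the Frobenius product are identified with $\mathbb R^d$, where $d=3$ for $dim=2$ and $d=6$ for $dim=3$. An elasticity tensor $(E_{ijkl})$ is a symmetric operator on this space, and $tr\,E$ is its trace. We write $e(u)$ for the symmetric gradient, $a\odot b$ for the symmetric part of $a\otimes b$, and $\tau^k$ for the $k$th tensor power of a vector $\tau$.

The set $\mathcal E$ of *designs* consists of all measures $E$ on $\bar\Omega$ with values in the positive semidefinite elasticity tensors and with $tr\,E(\bar\Omega)\le\alpha$. For $\ell=1,\dots,L$ we are given a load $f^\ell\in L^2(\Gamma)$ and a nonempty convex set $U^\ell\subset C^1(\bar\Omega)$ of displacements. This set describes supports and obstacles on $\Gamma$. All we use is that $U^\ell+C^1_c(\Omega)\subset U^\ell$. Put
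$$F^\ell(u)=\int_\Gamma f^\ell\cdot u,\qquad a_E(u,v)=\int_{\bar\Omega}\langle dE\,e(u),e(v)\rangle,$$
$$c_\ell(E)=\sup_{u\in U^\ell}\{2F^\ell(u)-a_E(u,u)\}.$$
The multi-load problem reads
$$\phi^*(\alpha)=\inf_{E\in\mathcal E}\phi(E),\qquad \phi(E)=\max_\ell c_\ell(E).\tag{2.1}$$
Up to a factor 2, this is the problem of [4] with $r^-=0$ and without $r^+$, extended to measures. In our examples $U^\ell$ is dense in the corresponding subspace of $H^1(\Omega)$, so the two definitions of compliance agree for bounded $E$.

PROPOSITION 2.1. *The infimum in (2.1) is attained, and*
$$\phi^*(\alpha)=\sup\{A-\alpha\nu\},\tag{2.2}$$
*where*
$$A=2\sum_\ell\lambda_\ell F^\ell(u^\ell),\qquad \nu=\max_{\bar\Omega}\Big\|\sum_\ell\lambda_\ell\, e(u^\ell)e(u^\ell)^T\Big\|.$$
*Here $\|\cdot\|$ is the operator norm, and the supremum is over $u^\ell\in U^\ell$ and $\lambda_\ell>0$ with $\sum\lambda_\ell=1$.*

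*Proof.* We follow [4, Thm. 2.1]. The number $\phi(E)$ is the supremum of $\sum\lambda_\ell(2F^\ell(u^\ell)-a_E(u^\ell,u^\ell))$. This expression is concave in the variables $(\lambda_\ell u^\ell,\lambda_\ell)$, which range over a convex set. It is affine and continuous in $E$ on the convex weak\*-compact set $\mathcal E$. By the minimax theorem [11], the minimum over $E$ exists and commutes with the supremum. Minimizing over $E$ first gives $A-\alpha\nu$. □

**3. Concentration of the optimal material.** We first describe a design containing a rod, and then read off the loads for which it is optimal.

**3.1. The rod design.** For a measure $D$ with values in the elasticity tensors and a field $w=(w_{ikl})$, put $D:\nabla w=\sum D_{ijkl}\partial_jw_{ikl}$. We call $D$ *divergence-free* if $\int D:\nabla w=0$ for all $w\in C_c^\infty(\mathbb R^{dim})$.

Let $I\subset\Omega$ be a closed segment. Choose coordinates $(x,y)$ or $(x,y,z)$ in which $I$ is the interval $[-a,a]$ of the $x$-axis, and let $|y|\le H$ on $\bar\Omega$. Fix
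$$0<2\kappa<a,\qquad 0<\beta\le\kappa/H,\qquad\gamma>\beta .$$
Let $T\ge0$ be a $C^\infty$ function on $\mathbb R$ which is positive exactly on $(-a,a)$, constant on $[-2\kappa,2\kappa]$, and monotone on each half-axis. It will be the stiffness of the rod.

The rod is fed by four families of straight fibres. Put
$$(s_1,s_2,s_3,s_4)=(-\gamma,-\beta,\beta,\gamma),\qquad\tau_j=(s_j,1),\qquad\mu_j=\prod_{i\ne j}(s_j-s_i)^{-1}.$$
Thus
$$\mu_4=-\mu_1=\frac1{2\gamma(\gamma^2-\beta^2)},\qquad \mu_2=-\mu_3=\frac1{2\beta(\gamma^2-\beta^2)}.$$
These are the coefficients of a third divided difference. Hence $\sum\mu_js_j^k$ equals $0$ for $k\le2$ and $1$ for $k=3$, which means
$$\sum_j\mu_j\tau_j^3=e_1^3.\tag{3.1}$$
For $dim=2$ define on the whole plane
$$E^0=T\,e_1^4\,\mathcal H^1|_I+\sum_jp_j\,\tau_j^4\,dx\,dy,\qquad p_j(x,y)=\big[-\operatorname{sgn}(y)\,\mu_jT'(x-s_jy)\big]_+ .\tag{3.2}$$
In the sense of distributions, $\tau_j\cdot\nabla p_j=-\mu_jT'\mathcal H^1|_I$. By (3.1), $E^0$ is divergence-free.

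The fibres start at points of $I$ with $|x|\ge2\kappa$. Those with $j=1,4$ move away from the line $x=0$. Those with $j=2,3$ approach it by at most $\beta H\le\kappa$ while $|y|\le H$. This gives the following property.

**(P)** *In the region $|y|\le H$, no fibre meets the strip $|x|<\kappa$. For $x<0$, only the families $1,3$ occur above the axis and only the families $2,4$ below it. For $x>0$, the two pairs are exchanged.*

For $dim=3$, push (3.2) forward by the linear map $(x,y)\mapsto(x,y,\zeta y)$, acting also on the four indices. Then average over $\zeta$ with a probability density $\omega\in C_c^\infty(-1,1)$. The result is the divergence-free measure
$$E^0=T\,e_1^4\,\mathcal H^1|_I+\sum_j\frac{\omega(z/y)}{|y|}\,p_j(x,y)\,\hat\tau_j^4\,dx\,dy\,dz,\qquad\hat\tau_j=(s_j,1,z/y).\tag{3.3}$$

In both dimensions $E^0$ has a $C^\infty$ density outside $I$, because the positive and negative parts of $T'$ are smooth. We use the same symbol for its restriction to $\bar\Omega$, and scale $T$ so that $tr\,E^0(\bar\Omega)=\alpha$.

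Every symmetric matrix has constant diagonal in some orthonormal basis. Choose such a basis $\xi_1,\dots,\xi_d$ of $\mathbb R^d$ for $E^0(\bar\Omega)$, and put
$$L=d,\qquad f^\ell=(E^0\xi_\ell)\,n\ \text{ on }\Gamma,\qquad U^\ell=C^1(\bar\Omega).\tag{3.4}$$
Let $u^\ell$ be a linear displacement with strain $\xi_\ell$. Integration by parts gives $F^\ell(v)=a_{E^0}(u^\ell,v)$. So the loads are balanced, and $c_\ell(E^0)=\alpha/d$ for all $\ell$.

Now take any $E\in\mathcal E$ and put $D=E-E^0$. Test $c_\ell(E)$ with $u^\ell+tw^\ell$, and set $w=\sum w^\ell\otimes\xi_\ell$. Summation over $\ell$ yields
$$d\,\phi(E)\ \ge\ 2\alpha-tr\,E(\bar\Omega)-2t\int D:\nabla w-t^2\sum_\ell a_E(w^\ell,w^\ell).\tag{3.5}$$
Taking $t=0$ shows that $E^0$ is optimal and $\phi^*=\alpha/d$. Optimizing over $t$ gives, for every smooth $w$,
$$\Big|\int D:\nabla w\Big|\le C_w\,(\phi(E)-\phi^*)^{1/2},\tag{3.6}$$
with $C_w$ independent of $E$. (Only the part of $w$ symmetric in $k,l$ matters.)

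Two test fields will be important. Let $X_1,X_2,X_3$ be successive primitives of a smooth function $\chi(x)$. With all other components of $w$ equal to zero, the symmetries of $D$ give
$$\begin{aligned}
w_{111}=X_1\quad&\Longrightarrow\quad D:\nabla w=\chi D_{1111},\\
w_{111}=X_1y^2,\ \ w_{211}=-2X_2y,\ \ w_{122}=2X_3\quad&\Longrightarrow\quad D:\nabla w=\chi y^2D_{1111}.
\end{aligned}\tag{3.7}$$
Thus the loads prescribe both the axial stiffness and the bending stiffness of each cross-section of an optimal design. In the middle of the rod, the first is positive and the second is zero.

**3.2. The main results.** The following two theorems are proved in Section 6.

THEOREM 3.1 (Smooth loads force a rod). *Let $\Omega\subset\mathbb R^{dim}$ be a bounded Lipschitz domain, $I\subset\Omega$ a closed segment, and $\alpha>0$. Consider (2.1) with the $d$ loads (3.4), without supports or obstacles.*

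(i) *The loads are balanced and bounded. They are $C^\infty$ if $\Gamma$ is $C^\infty$.*

(ii) *The only optimal design is $E^0$. Its singular part is $T e_1^4\mathcal H^1|_I$, so no design in $L^1(\Omega)$ is optimal.*

(iii) *If $\Omega$ is a disc or a ball and $\epsilon>0$, then $I$ and the parameters can be chosen so that the rod takes at least $(1-\epsilon)\alpha$ of the resource.*

For the converse we return to general data and assume that

- **A.** $\phi^*(\alpha)<\infty$, and $\phi^*(\alpha')<\phi^*(\alpha)$ for some $\alpha'>\alpha$.

Some such assumption is needed, since useless material can be placed anywhere. If the $U^\ell$ are cones (supports, or contact without gaps), then $\phi^*(\alpha)=\phi^*(1)/\alpha$, and **A** only says that $0<\phi^*(\alpha)<\infty$.

THEOREM 3.2 (Linear growth in the interior). *There is an absolute constant $C$, independent in particular of $L$, with the following property. Assume* **A**, *let $E$ be any optimal design, and put $\rho=tr\,E$. If $B_R(x_0)\subset\Omega$, then*
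$$r\ \longmapsto\ \frac{\rho(B_r(x_0))}{r}+C\,\frac{\rho(B_R(x_0))}{R^2}\,r$$
*is nondecreasing on $(0,R/8]$. In particular,*
$$\rho(B_r(x_0))\le(8+C)\,\frac rR\,\rho(B_R(x_0)),\qquad0<r\le R,\tag{3.8}$$
*and the limit $\Theta(x_0)=\lim_{r\to0}\rho(B_r(x_0))/2r$ exists and is finite.*

By Preiss's theorem [14], a Radon measure whose one-dimensional density exists and is positive and finite almost everywhere is carried by countably many Lipschitz curves. By differentiation of measures, this applies to $\rho$ restricted to $\{\Theta>0\}$. So the most concentrated part of an optimal design consists of rods, possibly curved.

In Theorem 3.1 we have $\Theta\ge T>0$ at all inner points of $I$. Hence the factor $r$ in (3.8) cannot be replaced by any $o(r)$, in either dimension, even for $C^\infty$ loads on a ball.

**4. Computational issues.** Let $\phi_K$ be the optimal value over the designs in $L^\infty(\Omega)$ with $tr\,E\le K$. This is the problem of [4] with $r^-=0$ and $r^+=K$. For our loads the bound costs something, however large it is.

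COROLLARY 4.1. *For the data of Theorem 3.1, $\phi_K\to\phi^*$ as $K\to\infty$, and there is $c>0$ such that*
$$\phi_K\ge\phi^*+c\,K^{-4/(dim-1)}\qquad\text{for all }K\ge1.$$

*Proof.* Mollify $E^0$ in $\mathbb R^{dim}$ at scale $\epsilon$, add $\epsilon$ times the identity, and call the result $E^\epsilon$. It is smooth and divergence-free. The balanced tractions $(E^\epsilon\xi_\ell)n$ differ from $f^\ell$ by $O(\epsilon)$ uniformly. By the Korn and trace inequalities,
$$|F^\ell(v)-a_{E^\epsilon}(u^\ell,v)|\le C\epsilon\|e(v)\|_{L^2}\le C\sqrt\epsilon\;a_{E^\epsilon}(v,v)^{1/2}.$$
Hence $c_\ell(E^\epsilon)^{1/2}\le a_{E^\epsilon}(u^\ell,u^\ell)^{1/2}+C\sqrt\epsilon$. Since $E^\epsilon(\bar\Omega)\to E^0(\bar\Omega)$, rescaling to resource $\alpha$ gives smooth positive definite designs whose values tend to $\phi^*$.

For the lower bound, let $tr\,E\le K$ and $\Delta=\phi(E)-\phi^*$. Fix a nonzero $\chi\in C_c^\infty(-\kappa,\kappa)$ with $0\le\chi\le1$. Put $m_0=\int\chi T\,dx$, and let $\varrho$ be the distance from the $x$-axis. By (P), (3.6) and (3.7), used also with $z$ in place of $y$ when $dim=3$,
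$$\int\chi E_{1111}\ge m_0-C\sqrt\Delta,\qquad\int\chi\varrho^2E_{1111}\le C\sqrt\Delta .$$
We may assume $C\sqrt\Delta\le m_0/2$, since otherwise $\Delta$ is bounded below by a positive constant. For $t=c_0K^{-1/(dim-1)}$ with $c_0$ small, the region $\varrho<t$ contributes at most $m_0/4$ to the first integral. Therefore $m_0t^2/4\le C\sqrt\Delta$. □

COROLLARY 4.2. *Let $\Omega$ be a rectangle or a box with the loads (3.4). Discretize as in [4] on uniform meshes of size $h\to0$, with piecewise constant designs, multilinear displacements, exactly integrated loads, $r^-=0$ and $r^+=K_h\to\infty$. Then any discrete optimal designs $E_h$ converge weak\* to $E^0$. In particular, $\max tr\,E_h\to\infty$.*

*Proof.* The discrete compliance of a design is at most its true compliance. The element averages of each smooth design constructed above converge to it uniformly, and are feasible for small $h$. So the upper limit of the discrete optimal values is at most $\phi^*$.

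The strains of the interpolants of a smooth displacement converge uniformly. Hence every weak\* limit point $E$ of $E_h$ satisfies $\phi(E)\le\phi^*$, and $E=E^0$ by Theorem 3.1. □

**5. Examples.** Fewer loads suffice if one asks for less.

*Example 1. Three smooth loads in space.* Multiply the plane measure (3.2) by a smooth probability density $\omega(z)$ with $I+(\operatorname{supp}\omega)e_3\subset\Omega$. Define three loads as in (3.4), using an orthonormal basis of the strains in the $(x,y)$-plane. They are smooth if $\Gamma$ is.

Inequality (3.5) holds with $3$ in place of $d$, for fields $w$ with $k,l\in\{1,2\}$. So Lemma 6.1 below applies to the projection of any optimal design onto the $(x,y)$-plane, as defined in Section 6.2. Every optimal design therefore charges the plane $y=0$, and none is integrable.

*Example 2. Two piecewise constant loads.* Let $\Omega=(0,1)\times(-1,1)$ be clamped at $x=0$, and let $\alpha=4$. Put $E^0_{22kl}=0$ and
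$$E^0_{1111}=\tfrac34+(1-x)\,\mathcal H^1|_{\{y=0\}},\qquad E^0_{1112}=\tfrac12\operatorname{sgn}y,\qquad E^0_{1212}=\tfrac12 .$$
This design is positive semidefinite and divergence-free in $\Omega$. Take $u^1=(x,0)$ and $u^2=(0,\sqrt2x)$. The loads $F^\ell=a_{E^0}(u^\ell,\cdot)$ are piecewise constant tractions on the three free sides, and $c_1(E^0)=c_2(E^0)=2$.

As in (3.5), $2\phi(E)\ge8-tr\,E(\bar\Omega)+E_{2222}(\bar\Omega)$, so $E^0$ is optimal. Any optimal $E=E^0+D$ has $E_{22kl}=0$ and $a_D(u^\ell,v)=0$ for all admissible $v$. Taking $v=(0,g)$, where $\partial_xg$ is arbitrary, gives $D_{1211}=D_{1212}=0$. Then $v=(g,0)$ gives $D_{1111}=0$. So the unique optimal cantilever has a rod on its axis.

All these loads are specially chosen, and we make no claim about generic ones. We do not know whether two $C^\infty$ loads on a disc can force an interior rod.

**6. Proofs of Theorems 3.1 and 3.2.**

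**6.1. Rigidity in the plane.** We repeatedly use the following fact. If $E$ is positive semidefinite and $\int\langle dE\,N,N\rangle=0$ for a strain field $N$, then $EN=0$.

LEMMA 6.1. *Let $E^1$ be the measure (3.2) with $p_j$ replaced by measurable functions $\tilde p_j$, where $0\le\tilde p_j\le p_j$ and $\tilde p_j=0$ for $|y|>H$. Let $E$ be a compactly supported positive semidefinite tensor measure on $\mathbb R^2$. If $D=E-E^1$ is divergence-free, then $D=0$.*

*Proof.* Since $D$ has compact support, test fields need not. The equations for $(i,kl)=(2,11)$ and $(1,12)$ give $\partial_y(D_{1122}-D_{1212})=0$. Hence $D_{1122}=D_{1212}$, and $D$ is symmetric in all four indices. Let $D_m$ be its component with $m$ indices equal to $1$. Then
$$\partial_yD_m+\partial_xD_{m+1}=0,\qquad m=0,1,2,3.\tag{6.1}$$
Testing (6.1) with a primitive of a continuous function $g(y)$, and using (3.7), we obtain
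$$\int g(y)\,dD_m=0\quad(m\le3),\qquad\int\chi(x)\,dD_4=\int\chi(x)y^2\,dD_4=0.\tag{6.2}$$
The full symmetry and (6.2) hold for every compactly supported divergence-free tensor measure in the plane.

*Step 1: $D=0$ in the strip $S=\{|x|<\kappa\}$.* By (P), $E=D$ on $S\setminus\{y=0\}$. By (6.2), $E_{1111}=0$ there. Positive semidefiniteness gives $E_{1112}=E_{1122}=0$. Full symmetry gives $E_{1212}=0$, and then $E_{1222}=0$. So within $S$ the measures $D_1,\dots,D_4$ are carried by the axis.

Test (6.1) with $\chi(x)y$, where $\chi\in C_c^\infty(-\kappa,\kappa)$. This gives $D_1=D_2=D_3=0$ in $S$, and (6.2) gives $D_4=0$ in $S$. Finally $\partial_yD_0=0$ in $S$, so $D_0=0$ there.

*Step 2: $D=0$ off the axis.* By Step 1, the restriction $D^-$ of $D$ to $\{x<0\}$ is divergence-free. Put
$$N=(1,-s_1)\odot(1,-s_3)\ \text{ for }y>0,\qquad N=(1,-s_2)\odot(1,-s_4)\ \text{ for }y\le0.$$
Since $N_{11}=1$, we have
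$$y^2\langle D^-N,N\rangle=y^2D^-_4+\sum_{m\le3}g_m(y)D^-_m$$
with continuous functions $g_m$. By (6.2), the integral of this measure is zero. By (P), $E^1N=0$ on $\{x<0,\ y\ne0\}$. Hence $EN=0$ on this set as well.

For $y>0$, the orthogonal complement of $N$ is spanned by $\tau_1^2$ and $\tau_3^2$. So in the upper half-plane
$$D^-=\sum_{i,j\in\{1,3\}}d_{ij}\,\tau_i^2\otimes\tau_j^2$$
with scalar measures $d_{ij}$ of bounded support. The four tensors $\tau_i\otimes\tau_j^2$ are linearly independent. Therefore $\operatorname{div}(d_{ij}\tau_i)=0$ in $\{y>0\}$.

Every $g\in C_c^\infty(\{y>0\})$ equals $\tau_i\cdot\nabla G$ for a smooth $G$ that vanishes for small $y$: integrate $g$ along the fibres, starting from the axis. As $d_{ij}$ has bounded support, $G$ is an admissible test function. Hence $d_{ij}=0$. The other three quadrants are treated in the same way.

*Step 3.* Now $D$ is carried by the axis. Testing (6.1) with $\chi(x)y$ gives $D_0=\dots=D_3=0$, and (6.2) gives $D_4=0$. □

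**6.2. Proof of Theorem 3.1.** Part (i) and the optimality of $E^0$ were shown in Section 3.1. Let $E$ be any optimal design, extended by zero outside $\bar\Omega$. By (3.6), $D=E-E^0$ is divergence-free. For $dim=2$, Lemma 6.1 proves (ii).

Let $dim=3$. The *projection* of a tensor measure onto a coordinate plane is obtained by keeping the components whose indices all belong to that plane and integrating out the third coordinate. Projection preserves positive semidefiniteness. The projections of $D$ are divergence-free.

*Step 1: the material lies in planes through the rod.* Put $q=(0,-z,y)$. The gradient of $q$ is skew-symmetric, $q$ vanishes on $I$, and $q\cdot\hat\tau_j=0$. So $E^0(q\odot b)=0$ for every vector $b$.

The projection of $D$ onto the $(y,z)$-plane is fully symmetric. For $b=e_2$ or $e_3$, test it with $w_{ikl}=(b_2y+b_3z)\,b_iq_kq_l$. The terms containing $\nabla q$ vanish by full symmetry, and we obtain $\int\langle dD\,(q\odot b),q\odot b\rangle=0$. Hence $E$ and $D$ annihilate $q\odot e_2$ and $q\odot e_3$.

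Next test $D$ itself with $w_{ikl}=x\,q_i\,(q\odot e_1)_{kl}$. We have
$$D:\nabla w=\langle D(q\odot e_1),q\odot e_1\rangle+x\sum_{j=2,3}\langle D(q\odot e_j),\partial_jq\odot e_1\rangle ,$$
and the sum is zero. Thus $E(q\odot e_1)=0$ too.

Consequently every stress $\sigma$ in the range of $E$ satisfies $\sigma q=0$. For $y\ne0$, such a stress is a tensor on the plane spanned by $e_1$ and $(0,1,z/y)$. It is determined by its $(x,y)$-block.

*Step 2: $D=0$ for $y\neq0$.* The projection of $E^0$, restricted to $\bar\Omega$, onto the $(x,y)$-plane has the form $E^1$ of Lemma 6.1. So $E$ has the same projection. By positivity and Step 1, $E=0$ on $\{|x|<\kappa,\ y\ne0\}$. For the same reasons, the range of $E$ on $\{x<0,\ y>0\}$ lies in the span of $\hat\tau_1^2$ and $\hat\tau_3^2$.

The restriction of $D$ to $\{x<0\}$ is therefore divergence-free in the half-space $y>0$, and there it equals $\sum_{i,j\in\{1,3\}}d_{ij}\hat\tau_i^2\otimes\hat\tau_j^2$. Each $\hat\tau_j$ is constant along the integral curves of each $\hat\tau_i$. These curves are half-lines issuing from the $x$-axis. As in Step 2 of Lemma 6.1, we get $\operatorname{div}(d_{ij}\hat\tau_i)=0$ and then $d_{ij}=0$. The other sign combinations of $x$ and $y$ are identical.

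*Step 3.* Now $D$ is carried by the plane $y=0$. Test fields of the form $y\tilde w$ show that all its components with an index $2$ vanish. So $D$ is a divergence-free tensor measure in the $(x,z)$-plane. The restriction of $E$ to that plane is $Te_1^4\mathcal H^1|_I+D$. Lemma 6.1 with $\tilde p_j=0$ gives $D=0$, and (ii) follows.

For (iii), we may take the unit disc or ball. Let
$$H=1,\qquad\kappa=\beta=\tfrac14,\qquad\gamma\ge2,\qquad a=1-\eta,\qquad0<\eta\le\tfrac14,$$
and let $T$ be constant on $[-1+2\eta,1-2\eta]$. The rod takes resource at least $T(0)$.

Each of the eight bundles of fibres has total weight $|\mu_j|T(0)$ at each height $y$ on its side of the axis. A bundle with $j=2,3$ therefore takes at most
$$9\mu_2T(0)=O(\gamma^{-2})\,T(0).$$
A bundle with $j=1,4$ has left the ball when $|y|=2\eta/\gamma$. It takes at most
$$\mu_4(\gamma^2+2)^2\,\frac{2\eta}{\gamma}\,T(0)=O(\eta)\,T(0),$$
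uniformly in $\gamma$. Letting $\gamma\to\infty$ and $\eta\to0$ proves (iii). □

**6.3. Almost optimal strains.** We turn to Theorem 3.2. Write $E=M\rho$, where $M\succeq0$ and $tr\,M=1$. For an $L$-tuple $v$ of displacements, let $e(v)$ be the $d\times L$ matrix with columns $e(v^\ell)$. For such matrices put $\langle Z,Y\rangle_M=tr(Z^TMY)$.

Take a maximizing sequence in (2.2), with values $A_k,\nu_k$. Since $\phi^*(\alpha')\ge A_k-\alpha'\nu_k$, assumption **A** gives $\liminf\nu_k>0$. For the $k$th member put $v^\ell=(\lambda_\ell/\nu_k)^{1/2}u^\ell$ and $Z=e(v)$. Then $\|Z(x)\|\le1$ on $\bar\Omega$.

Perturbations with compact support in $\Omega$ change neither admissibility nor $A_k$. So for every $L$-tuple $w$ of $C^1_c(\Omega)$ fields,
$$\phi^*(\alpha)=\phi(E)\ge A_k-\nu_k\int\langle Z+e(w),Z+e(w)\rangle_M\,d\rho .$$
The integral is thus at least $\alpha-\epsilon_k$, where $\epsilon_k=(\phi^*(\alpha)-A_k+\alpha\nu_k)/\nu_k\to0$. For $w=0$ it is at most $\rho(\bar\Omega)\le\alpha$. Replacing $w$ by $tw$ and optimizing over $t$, we conclude that
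$$\int\big(1-\langle Z,Z\rangle_M\big)d\rho\le\epsilon_k,\qquad\Big|\int\langle Z,e(w)\rangle_M\,d\rho\Big|\le\sqrt{\alpha\epsilon_k}\ \max\|e(w)\|.\tag{6.3}$$

The operator norm is not uniformly convex. The following inequalities serve as a substitute. If $\|Z\|,\|Y\|\le1$ and $G$ is any $d\times d$ matrix, then
$$|\langle Z,GY\rangle_M|\le\|G\|,\qquad|\langle Z,GY\rangle_M-tr(MG)|\le\|G\|\sqrt{2(1-\langle Z,Y\rangle_M)}.\tag{6.4}$$
Indeed, write $M=\sum m_ib_ib_i^T$ with unit vectors $b_i$ and weights $m_i\ge0$ of sum one. Put $y_i=YZ^Tb_i$. Then $\langle Z,GY\rangle_M=\sum m_i\,b_i\cdot Gy_i$. Moreover $|y_i|\le1$, so $|y_i-b_i|^2\le2(1-b_i\cdot y_i)$. The Cauchy–Schwarz inequality gives (6.4).

**6.4. Proof of Theorem 3.2.** Let $x_0=0$. In this subsection $x$ and $y$ denote points of $\mathbb R^{dim}$, $C$ denotes absolute constants, and $o(1)$ refers to $k\to\infty$.

*Step 1: a translation of the strains costs only a second-order amount.* Choose $\chi\in C_c^\infty(B_{3R/4})$ with $0\le\chi\le1$, $\chi=1$ on $B_{R/2}$, $|\nabla\chi|\le C/R$ and $|\nabla^2\chi|\le C/R^2$. For a vector $h$ with $|h|\le R/4$, put
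$$\Phi_\pm(x)=x\pm\chi(x)h,\qquad v_\pm^\ell=(\nabla\Phi_\pm)^T\,v^\ell\circ\Phi_\pm,\qquad Y_\pm=Z\circ\Phi_\pm .$$
Differentiation gives
$$e(v^\ell_\pm)=(\nabla\Phi_\pm)^T\big(e(v^\ell)\circ\Phi_\pm\big)\nabla\Phi_\pm\ \pm\ (h\cdot v^\ell\circ\Phi_\pm)\,\nabla^2\chi .$$
For a symmetric matrix $\xi$,
$$(\nabla\Phi_\pm)^T\xi\,\nabla\Phi_\pm=\xi\pm G\xi+(h\cdot\xi h)\,\nabla\chi\otimes\nabla\chi,\qquad G\xi:=2\nabla\chi\odot\xi h,$$
and $\|G\|\le C|h|/R$. Furthermore,
$$h\cdot(v^\ell\circ\Phi_+-v^\ell\circ\Phi_-)(x)=\int_{-\chi(x)}^{\chi(x)}h\cdot e(v^\ell)(x+th)\,h\ dt .$$
As a vector indexed by $\ell$, this has Euclidean norm at most $2|h|^2$, since $\|Z\|\le1$.

Thus $w=v_++v_--2v$ belongs to $C^1_c(B_R)$ and satisfies
$$e(w)=Y_++Y_--2Z+G(Y_+-Y_-)+Q,\qquad\|Q\|\le C|h|^2/R^2 .$$
Put $\delta_\pm=1-\langle Z,Y_\pm\rangle_M\ge0$. Apply (6.4) to $Y_+$ and $Y_-$. The terms $tr(MG)$ cancel, so
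$$\langle Z,G(Y_+-Y_-)\rangle_M\le\|G\|\big(\sqrt{2\delta_+}+\sqrt{2\delta_-}\big)\le\tfrac12(\delta_++\delta_-)+2\|G\|^2 .$$
Therefore
$$\langle Z,e(w)\rangle_M\le-\tfrac12(\delta_++\delta_-)+2\big(1-\langle Z,Z\rangle_M\big)+C|h|^2/R^2 .$$
Integrate over $B_R$ and use (6.3), noting that $\|e(w)\|\le C$. We obtain, uniformly in $h$,
$$\int_{B_{R/2}}\big(1-\langle Z(x),Z(x+h)\rangle_{M(x)}\big)\,d\rho(x)\le C\,\frac{|h|^2}{R^2}\,\rho(B_R)+o(1).\tag{6.5}$$

*Step 2: comparison with a constant strain.* Let $r\le R/8$, and let $\bar Z$ be the Lebesgue average of $Z$ over $B_r$. Then $\|\bar Z\|\le1$. For $x,y\in B_r$ we have $|y-x|<2r$, and the integrand in (6.5) is nonnegative. Integrating (6.5) over $|h|<2r$ and dividing by $|B_r|$ therefore gives
$$\int_{B_r}\big(1-\langle Z,\bar Z\rangle_M\big)\,d\rho\le\Lambda r^2+o(1),\qquad\Lambda=C\rho(B_R)/R^2.\tag{6.6}$$

*Step 3: monotonicity.* Let $\eta:[0,\infty)\to[0,1]$ be smooth and nonincreasing, equal to $1$ near $0$, and supported in $[0,1)$. Regard the columns $\bar Z^\ell$ of $\bar Z$ as symmetric matrices, and put $w^\ell(x)=\eta(|x|/r)\,\bar Z^\ell x$. With $t=|x|/r$ and $\theta=x/|x|$,
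$$e(w)=\eta(t)\bar Z+t\eta'(t)\,G'\bar Z,\qquad G'\xi:=\theta\odot\xi\theta,\qquad\|G'\|\le1 .$$
Since $\eta'\le0$, relations (6.3), (6.4) and (6.6) give
$$o(1)=\int\langle Z,e(w)\rangle_M\,d\rho\ \ge\ \int\big(\eta(t)+t\eta'(t)\big)\,d\rho-\Lambda r^2-o(1).$$
Let $k\to\infty$. For the smooth function $m(r)=\int\eta(|x|/r)\,d\rho$, we have shown that
$$m(r)-rm'(r)\le\Lambda r^2 .$$
So $m(r)/r+\Lambda r$ is nondecreasing on $(0,R/8]$. Letting $\eta$ increase to the indicator function of $[0,1)$ proves the asserted monotonicity, and with it the existence of $\Theta(x_0)$. Comparison with $r=R/8$ gives (3.8) for $r\le R/8$. For larger $r$, (3.8) is trivial. □
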